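# ON THE MESH DEPENDENCE OF HAN'S METHOD FOR DISCRETIZED MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We count the iterations of Han's minimax method, with its exact line-search on a penalty function, when the $m$ functions are equally spaced samples of a smooth periodic family. The family is strongly convex in the variables and has nondegenerate maxima in the parameter, and the starting penalty is zero. Accuracy $\varepsilon$ is reached in $O(m^{2/3}+\log(1/\varepsilon))$ iterations, and the exponent $2/3$ is sharp even with exact Hessians. When the matrix of the method depends smoothly on the iterate, we trace the delay to certain nonstationary "stalling points". If these are regular and of order at most $j$, a fixed non-optimal level is reached in $O(m^{(4j-2)/(6j+1)})$ iterations. Each of these exponents is sharp, and a delay of order $m^{2/7}$ occurs for open sets of problems and starting points.

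AMS (MOS) Subject Classification - 65K05, 90C34, 90C47, 90C55

Key Words - Minimax, Exact penalty function, Line-search, Mesh independence

## SIGNIFICANCE AND EXPLANATION

Minimax problems often arise from sampling a worst case over a continuous parameter, such as a frequency. One would like the number of iterations not to grow when the sampling is refined. Han's line-search takes nearly active functions into account, and a fine grid supplies many of them. For the problems considered here, they do no harm while the worst parameter keeps moving. They can hold the method back, far from the solution, when that parameter comes to rest. This work determines the length of the delay.

## 1. Introduction

Our subject is the minimax problem

$$
(1.1)\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ \varphi(x)=\max_{i=1,\dots,m}f_i(x),\qquad f_i(x)=F(x,i/m),
$$

where $F(x,y)$ is smooth and has period one in $y$. It is a discretization of the problem of minimizing $\Phi(x)=\max_yF(x,y)$. We call a maximizer of $F(x,\cdot)$ a *peak* of $x$.

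Han [4] proved global convergence of a quadratic programming method for finite minimax problems, whose stepsize minimizes

$$
(1.2)\qquad \theta(x,\eta)=\eta+T(x,\eta),\qquad T(x,\eta)=\sum_{i=1}^m\max\{f_i(x)-\eta,0\}.
$$

He recommended $\theta$ over $\varphi$, which is used in [5], on the ground that $\theta$ responds to inactive functions. We ask what this response costs as $m\to\infty$.

Suppose that $F$ is strongly convex in $x$, that the peaks are nondegenerate on the starting level set, and that $\eta_0=\varphi(x_0)$. For any uniformly bounded and uniformly positive definite matrices, we show that accuracy $\varepsilon$ costs $O(m^{2/3}+\log(1/\varepsilon))$ iterations.

More can be said when the matrix is a smooth function of $x$. We call a nonstationary point a *stalling point* if one of its peaks is also active in the undiscretized direction-finding problem. The peak then has zero velocity along the direction field, and the *order* of the point is the order of this zero. Assume that the stalling points are regular in the sense of Section 4. The worst-case number of iterations needed to pass from one level of $\Phi$ to a lower, non-optimal level is then as follows.

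| Stalling points between the levels | Number of iterations |
|---|---|
| none | $O(1)$ |
| largest order $j$, attained above the lower level | $\Theta(m^{(4j-2)/(6j+1)})$ |
| one above the lower level whose peak stays fixed | $\Theta(m^{2/3})$ |

The exponents $2/7,\ 6/13,\ 10/19,\dots$ and their limit $2/3$ all occur.

For a line-search on $\varphi$, a linear rate independent of $m$ is classical [9], and methods designed for fine grids are available [11]. It is also known that the integral analogue of the penalty $T$ need not be exact for semi-infinite programs [3]. This suggests a difficulty but gives no iteration count. Mesh independence of Newton's method is treated in [1], and its failure for active set methods in [8]. We know of no earlier determination of the growth for (1.2). The usual descent estimate, which charges for all $m$ terms, gives $O(m\log(1/\varepsilon))$.

Section 2 states the method and the assumptions. The general bound is proved in Section 3. Stalling points are studied in Section 4, and the exact orders are obtained in Section 5.

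## 2. The Method

Given $(x_k,\eta_k)$ and a symmetric matrix $B_k$ with $\beta I\preceq B_k\preceq\alpha I$, where $\beta>0$, let $(d_k,\delta_k)$ solve

$$
(2.1)\qquad \min_{d,\delta}\ \tfrac12d^TB_kd+\delta\quad\text{s.t.}\quad f_i(x_k)+\nabla f_i(x_k)^Td\le\eta_k+\delta,\quad i=1,\dots,m.
$$

The next point is $(x_k,\eta_k)+\lambda_k(d_k,\delta_k)$, where $\lambda_k$ is any minimizer over $[0,1]$ of $\theta$ in this direction.

Fix $b>\min\Phi$. Throughout we assume:

(2.2) (a) $F$ is $C^\infty$ on $\mathbb R^n\times(\mathbb R/\mathbb Z)$, and $F_{xx}\succeq\mu I$ with $\mu>0$;

(b) $F_{yy}(x,y)<0$ whenever $\Phi(x)\le b$ and $y$ is a peak of $x$;

(c) $\Phi(x_0)\le b$ and $\eta_0=\varphi(x_0)$.

A point may have several peaks. By compactness, (2.2.b) remains true on $X=\{\Phi\le b'\}$ for some $b'>b$.

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $m$, $k$ or the starting point. We always take $m$ sufficiently large.

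We have $\varphi\le\theta$ everywhere, and $0\le\Phi-\varphi\le Cm^{-2}$ on bounded sets. Since $\varphi\ge F(\cdot,0)$, the inequality $\theta(x,\eta)\le b$ confines $x$ to a bounded set, and hence to $X$. This applies to all iterates. We write

$$
\theta_k=\theta(x_k,\eta_k),\quad T_k=T(x_k,\eta_k),\quad r_k=\Phi(x_k)-\eta_k,\quad \tau_k=\eta_k+\delta_k,
$$

and drop the index when discussing a single step.

The multipliers $v_i\ge0$ of (2.1) have sum one and satisfy

$$
(2.3)\qquad Bd=-\sum v_i\nabla f_i(x),\qquad \tau=\sum v_if_i(x)-d^TBd\le\varphi(x)-\beta\|d\|^2.
$$

Thus $\|d\|\le C$, and all trial points lie in a fixed compact set, on which $F_{xx}\preceq LI$, say. The functions

$$
g_i(\lambda)=f_i(x+\lambda d)-\eta-\lambda\delta,\qquad 0\le\lambda\le1,
$$

satisfy

$$
(2.4)\qquad \mu\|d\|^2\le g_i''\le L\|d\|^2,\qquad g_i(0)+g_i'(0)=-s_i,
$$

where $s_i\ge0$ is the slack of the $i$-th constraint of (2.1).

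## 3. A general bound

We first relate the size of the penalty to the number of its nonzero terms.

**Lemma 3.1.** Let $\theta(x,\eta)\le b$, and put $r=\Phi(x)-\eta$ and $r_+=\max\{r,0\}$. Then

(a) $r\le Cm^{-2}+C\big(\min\{T,\theta-\varphi\}/m\big)^{2/3}\le Cm^{-2/3}$;

(b) for $t\ge0$, at most $C(1+m\sqrt{r_++t})$ indices satisfy $f_i(x)\ge\eta-t$;

(c) at least $cm^{2/3}T^{1/3}$ indices satisfy $f_i(x)>\eta$.

*Proof.* By compactness there are $\kappa,h_0>0$ such that $F_{yy}\le-\kappa$ whenever $x\in X$ and $F(x,y)\ge\Phi(x)-2h_0$. Divide the circle into a fixed number of arcs on each of which $F(x,\cdot)$ varies by at most $h_0$. If $h\le h_0$, then $F(x,\cdot)$ is strongly concave on every arc that meets $\{y:F(x,y)\ge\Phi(x)-h\}$. This set therefore meets each arc in an interval of length at most $\sqrt{8h/\kappa}$, and contains at most $C(1+m\sqrt h)$ grid points. The same count is trivial for $h>h_0$. This proves (b).

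For (a) and (c) we may suppose $r>0$. Let $\nu$ be the number of indices with $f_i(x)-\eta\ge r/2$. Taylor's formula at a peak gives

$$
(3.1)\qquad \nu\ge cm\min\{1,\sqrt r\}-1.
$$

If $m^2r$ exceeds a suitable constant, then $\nu\ge4$. In that case $T\ge\nu r/2\ge2r$, and

$$
\theta-\varphi\ge T-r\ge T/2\ge cmr\min\{1,\sqrt r\}.
$$

Since $\theta-\varphi\le C$, this forces $r<1$ and proves (a).

Finally, let $\nu'$ be the number of indices in (c). If $T>0$, then $\nu'\ge\max\{1,\nu\}$, so $\nu'\ge cm\sqrt r$ by (3.1). Hence $T\le\nu'r\le C\nu'^3/m^2$. Q.E.D.

**Theorem 3.2.** Assume (2.2), and let $0<\varepsilon<1$. Then $\varphi(x_k)-\min\varphi\le\varepsilon$ for all
$$k\ge C\big(m^{2/3}+\log(1/\varepsilon)\big),$$
where $C$ is independent of $\varepsilon$.

*Proof.* Put $e=\theta-\min\varphi$ and $\Delta=\theta-\tau$. By (2.3),
$$\Delta\ge\theta-\varphi+\beta\|d\|^2.$$
For every $z$, strong convexity and (2.3) give

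$$
\varphi(z)\ge\sum v_if_i(z)\ge\tau-d^TB(z-x)+\tfrac\mu2\|z-x\|^2\ge\tau-C\|d\|^2.
$$

Consequently $e\le C\Delta$.

Let $\lambda\le1/2$. By (2.4),
$$g_i(\lambda)\le(1-\lambda)g_i(0)+\tfrac L2\lambda^2\|d\|^2,$$
so $g_i(\lambda)$ can be positive only if $g_i(0)\ge-L\lambda^2\|d\|^2$. Set $H=1+m^{2/3}\Delta^{1/3}$. Counting these indices by Lemma 3.1(a),(b), we obtain

$$
\theta(x+\lambda d,\eta+\lambda\delta)\le\theta-\lambda\Delta+C\lambda^2\Delta\,(H+m\lambda\sqrt\Delta).
$$

Since $m\sqrt\Delta\le H^{3/2}$, the choice $\lambda=c/H$ with $c$ small lowers $\theta$ by at least a constant times $\Delta/H$. This quotient increases with $\Delta$, and therefore

$$
(3.2)\qquad e_k-e_{k+1}\ge\frac{c\,e_k}{1+m^{2/3}e_k^{1/3}}.
$$

Halving a gap of size $e$ thus takes at most $C(1+m^{2/3}e^{1/3})$ iterations. Summing over the halvings gives the result. Q.E.D.

With a line-search on $\varphi$, the same argument applies with $\Delta=\varphi-\tau$ and $H=1$. It gives the classical count $O(\log(1/\varepsilon))$.

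## 4. Stalling points

From now on $B_k=B(x_k)$, where $B$ is a $C^\infty$ matrix function independent of $m$. Put

$$
G(x,d,y)=F(x,y)+F_x(x,y)^Td,\qquad \ell(x,d)=\max_yG(x,d,y).
$$

Let $D(x)$ minimize $\ell(x,d)+\frac12d^TB(x)d$ over $d$. The field $D$ is continuous and vanishes only at the minimizer of $\Phi$. Restricting $y$ to the grid changes $\ell$ by $O(m^{-2})$ on bounded sets. By strong convexity of the subproblem,

$$
(4.1)\qquad d_k=D(x_k)+O(1/m),\qquad \tau_k=\ell(x_k,D(x_k))+O(1/m).
$$

Define the continuous nonnegative functions

$$
S(x,y)=\ell(x,D(x))-G(x,D(x),y),\qquad \chi(x)=\min_y\{\Phi(x)-F(x,y)+S(x,y)\}.
$$

A *stalling point* is a point $\bar x$ with $D(\bar x)\ne0$ and $\chi(\bar x)=0$. We call it *regular* if it has only one peak $\bar y$ and its subproblem is nondegenerate in the usual sense:

- $G_{yy}<0$ at every maximizer of $G(\bar x,D(\bar x),\cdot)$;
- the vectors $F_x(\bar x,y)$ at these maximizers are affinely independent;
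- their multipliers are positive.

Let $\bar x$ be a regular stalling point with $\Phi(\bar x)\le b$. Each nearby $x$ has a unique peak $y(x)$, which is smooth in $x$. The standard local reduction [6] also applies. Near $(\bar x,D(\bar x))$, the function $\ell$ is the maximum of finitely many smooth functions, convex in $d$, and the Karush-Kuhn-Tucker system of the subproblem has a nonsingular Jacobian. Hence $D$ is smooth near $\bar x$, and there is a smooth $\hat y(x)$ with $\hat y(\bar x)=\bar y$ and $S(x,\hat y(x))=0$.

Near $\bar x$ put

$$
u(x)=F_{xy}(x,y(x))^TD(x)=-S_y(x,y(x)),\qquad u^{(0)}=u,\quad u^{(p+1)}=(\nabla u^{(p)})^TD.
$$

Then $u(\bar x)=0$. Let $\xi(t)$ solve $\dot\xi=D(\xi)$, $\xi(0)=\bar x$. The peak $y(\xi(t))$ has velocity $-u/F_{yy}$. The *order* of $\bar x$ is the least $j$ with $u^{(j)}(\bar x)\ne0$, if there is one. We say that the peak *stays fixed* if $u(\xi(t))=0$ for all small $t\ge0$.

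Now fix $a$ with $\min\Phi<a<b$, and let $K=\{a\le\Phi\le b\}$. Constants may henceforth depend on $a$. Let $k^*$ be the first index with $\Phi(x_k)<a$. Theorem 3.2 gives $k^*\le Cm^{2/3}$.

By (2.3), $\delta_k\le r_k-\beta\|d_k\|^2$. Together with (4.1), Lemma 3.1(a) and $\eta_k\le b$, this gives

$$
(4.2)\qquad c\le\|d_k\|\le C,\qquad c\le-\delta_k\le C\qquad(k<k^*).
$$

We call $t_k=\sum_{l<k}\lambda_l$ the *time* of the $k$-th iterate, and let $x(t)$ be the polygon with $x(t_k)=x_k$. Since $\eta_k=\Phi(x_k)-r_k$ is bounded below, (4.2) shows that

$$
(4.3)\qquad t_{k^*}\le C.
$$

The next lemma contains all that we shall need about the exact line-search.

**Lemma 4.1.** For $k<k^*$,

(a) $\lambda_k\ge c/(1+m^{2/3}T_{k+1}^{1/3})$;

(b) $\chi(x_k)\le C(\lambda_k+m^{-2/3})$;

(c) $T_{k+1}-T_k\le\lambda_k\big(C-c\lambda_km^{2/3}T_{k+1}^{1/3}\big)$;

(d) if $\lambda_k<1$, then $r_{k+1}\ge0$.

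*Proof.* Write $\lambda=\lambda_k$, which is positive by (3.2). By optimality there are weights $\omega_i\in[0,1]$, equal to $1$ if $g_i(\lambda)>0$ and to $0$ if $g_i(\lambda)<0$, such that

$$
(4.4)\qquad \sum\omega_ig_i'(\lambda)\le-\delta,\quad\text{with equality if }\lambda<1.
$$

Strong convexity of the $g_i$ gives

$$
T_k\ge\sum\omega_ig_i(0)\ge T_{k+1}+\lambda\delta+\tfrac\mu2\lambda^2\|d\|^2\sum\omega_i.
$$

Thus (c) follows from (4.2) and Lemma 3.1(c). If $\lambda<1$, equality in (4.4) requires some $\omega_i>0$. This proves (d).

For (a) and (b) we may assume $\lambda\le1/2$. By (4.2), (4.4) and Lemma 3.1(a),(b), there is an index $i$ with

$$
g_i(\lambda)\ge0,\qquad g_i'(\lambda)\ge c/(1+m^{2/3}T_{k+1}^{1/3}).
$$

The function $g_i(t)+(1-t)g_i'(t)$ equals $-s_i$ at $t=0$, and its derivative is at most $L\|d\|^2$. Hence

$$
s_i+g_i(\lambda)+(1-\lambda)g_i'(\lambda)\le C\lambda.
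$$

All three terms are nonnegative. So $g_i'(\lambda)\le C\lambda$, which proves (a). We also have $s_i\le C\lambda$ and $g_i(0)\ge g_i(\lambda)-\lambda g_i'(\lambda)\ge-C\lambda$. Since

$$
\Phi(x_k)-f_i(x_k)=r_k-g_i(0),\qquad S(x_k,i/m)=s_i+O(1/m),
$$

(b) follows from Lemma 3.1(a). Q.E.D.

By part (b), very short steps occur only near stalling points. Conversely, a long step near a regular stalling point must raise $r_k$.

**Lemma 4.2.** Let $\bar x\in K$ be a regular stalling point, and let $U$ be a sufficiently small ball about it. Then

(a) $u(x)^2\le C\chi(x)$ on $U$.

Moreover, if $k<k^*$ and $x_k\in U$, then

(b) $c\lambda_k^2\le r_{k+1}-r_k+C\lambda_k\big(u(x_k)^2+m^{-2/3}\big)$;

(c) if $r_k\ge0$, then $\lambda_k<1$, and $\lambda_k\le C(|u(x)|+m^{-1/3})$ for every $x\in U$ on the segment $[x_k,x_{k+1}]$.

*Proof.* For $x\in U$ and all $y$ we have $\Phi(x)-F(x,y)\ge c|y-y(x)|^2$, with distance measured on the circle. The function $S(x,\cdot)$ is nonnegative and has a bounded second derivative, so $S_y^2\le CS$. Now (a) follows from
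$$|u(x)|\le|S_y(x,y)|+C|y-y(x)|.$$

Near $\bar y$, the function $S(x,\cdot)$ is uniformly strongly convex and has minimum zero at $\hat y(x)$. Therefore

$$
(4.5)\qquad S(x,y(x))\le Cu(x)^2.
$$

Using $\Phi(x_{k+1})\ge F(x_{k+1},y(x_k))$ and strong convexity, we get

$$
r_{k+1}\ge(1-\lambda_k)r_k-\lambda_k\big[\tau_k-G(x_k,d_k,y(x_k))\big]+\tfrac\mu2\lambda_k^2\|d_k\|^2.
$$

By (4.1) and (4.5), the bracket is at most $C(u(x_k)^2+1/m)$. Since $r_k\le Cm^{-2/3}$ and $\|d_k\|\ge c$, this proves (b).

If $r_k\ge0$, then (b) and Lemma 3.1(a) give
$$\lambda_k\le C(u(x_k)^2+m^{-1/3}),$$
which is less than one when $U$ is small. For $x$ as in (c),
$$u(x_k)^2\le|u(x_k)|\,(|u(x)|+C\lambda_k).$$
The constants do not grow when $U$ shrinks, so the term containing $\lambda_k$ can be absorbed on the left. Q.E.D.

Note that (4.1), (4.2) and Lemma 4.2 hold for any stepsizes in $[0,1]$ that keep $\theta_k\le\theta_0$.

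To bound the time spent near stalling points we need a perturbed form of the sublevel set estimate of van der Corput type [2]. Its proof uses the idea of Pólya's factorization [10].

**Lemma 4.3.** Given an integer $q\ge1$ and $M\ge1$, there are $\bar t,C>0$ with the following property. Let $z_0,\dots,z_q$ be Lipschitz functions on an interval of length at most $\bar t$, and let $\varepsilon>0$. Suppose that $|z_q|\ge1/M$ and, almost everywhere,

$$
|z_p'-z_{p+1}|\le M(|z_0|+\varepsilon),\qquad p=0,\dots,q-1.
$$

Then the set $\{|z_0|\le M\varepsilon\}$ has measure at most $C\varepsilon^{1/q}$.

*Proof.* The vector $z=(z_0,\dots,z_{q-1})$ satisfies
$$z'=A(t)z+z_q\mathbf e+h(t).$$
Here $\mathbf e$ is the last unit vector, $\|h\|\le C\varepsilon$, and $A$ is bounded, with ones on the superdiagonal and zeros above it. The solution of $\tilde z'=A\tilde z+h$ that vanishes at the left endpoint is $O(\varepsilon)$. After subtracting it we may assume $h=0$, and must estimate the set $\{|z_0|\le C\varepsilon\}$.

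Let $\pi$ denote the strictly lower triangular part of a matrix. Solve
$$\Gamma'=-\pi(\Gamma A\Gamma^{-1})\Gamma,$$
with $\Gamma=I$ at the left endpoint. For small $\bar t$ the solution exists, is bounded, and is unit lower triangular. The matrix $\Gamma A\Gamma^{-1}$ again has ones on the superdiagonal and zeros above it. Hence $\zeta=\Gamma z$ satisfies

$$
\zeta_p'=\gamma_p(t)\zeta_p+\zeta_{p+1}\quad(p<q),\qquad \zeta_0=z_0,\quad \zeta_q:=z_q,
$$

with bounded $\gamma_p$.

Let $\sigma>0$. We claim that $|\zeta_p|\ge\sigma^{q-p}/M$ outside at most $2^{q-p}-1$ intervals of length at most $C\sigma$. This is true for $p=q$. Suppose it is true for $p+1$. On each remaining interval, $\zeta_p\exp(-\int\gamma_p)$ is monotone, with derivative of modulus at least $c\sigma^{q-p-1}$. So it suffices to remove one further interval of length $C\sigma$ from each. This proves the claim.

The lemma follows by taking $p=0$ and $\sigma$ a large multiple of $\varepsilon^{1/q}$. Q.E.D.

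**Lemma 4.4.** Suppose that every stalling point in $K$ is regular and of order at most $j$. Then, for $\rho\ge m^{-2/3}$,

$$
\sum_{k<k^*,\ \lambda_k\le\rho}\lambda_k\le C\rho^{1/(2j)}.
$$

*Proof.* By (4.3) we may assume that $\rho$ is smaller than any prescribed constant. Call a step *short* if $\lambda_k\le\rho$.

About each stalling point in $K$, of order $q\le j$ say, choose a ball $U$ as in Lemma 4.2 on which $|u^{(q)}|\ge c$. The stalling points in $K$ form a compact set, so finitely many of the concentric open balls of half the radius cover them. Outside these smaller balls, $\chi$ is bounded away from zero on a neighborhood of $K$. For large $m$ that neighborhood contains all $x_k$ with $k<k^*$. By Lemma 4.1(b), every short step starts in one of the smaller balls.

Divide $[0,t_{k^*}]$ into a bounded number of intervals of small fixed length, and consider the short steps starting in one of them. The first contributes at most $\rho$. Let $J$ be the time interval from the end of the first to the end of the last. Since the polygon has bounded speed, it stays in a single ball $U$ during $J$.

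Each step in $J$ follows a step with stepsize less than one. By Lemma 4.1(d), Lemma 4.2(c) applies to it. Thus, almost everywhere in $J$,

$$
\|\dot x(t)-D(x(t))\|\le C(\lambda_k+1/m)\le C\big(|u(x(t))|+\sqrt\rho\big),
$$

where $k$ is the current step. The functions $z_p(t)=u^{(p)}(x(t))$ therefore satisfy the hypotheses of Lemma 4.3 with $\varepsilon=\sqrt\rho$.

By Lemmas 4.1(b) and 4.2(a), $|z_0|\le C\sqrt\rho$ throughout each short step. Hence the short steps occupy at most $C\rho^{1/(2q)}\le C\rho^{1/(2j)}$ of $J$. Q.E.D.

## 5. The exact order of growth

We keep the assumptions (2.2) and $B_k=B(x_k)$, and begin with the upper bound.

**Theorem 5.1.** If $K$ contains no stalling point, then $k^*\le C$. If every stalling point in $K$ is regular and of order at most $j$, then

$$
k^*\le Cm^{(4j-2)/(6j+1)}.
$$

*Proof.* In the first case Lemma 4.1(b) gives $\lambda_k\ge c$, and (4.3) applies.

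In the second case put $w=m^{-2/(6j+1)}$, so that

$$
(5.1)\qquad m^{2/3}w^{1/3}=w^{-2j}.
$$

Suppose that $T_{k+1}>\max\{T_k,w\}$. Lemma 4.1(c) then shows that
$$\lambda_k\le Cw^{2j},\qquad T_{k+1}-T_k\le C\lambda_k.$$
By Lemma 4.4, the stepsizes of all such steps have sum at most $Cw$. Since $T_0=0$, we conclude that

$$
(5.2)\qquad T_k\le Cw\qquad(k\le k^*).
$$

Lemma 4.1(a) now gives $\lambda_k\ge cw^{2j}$, and this exceeds $m^{-2/3}$ for large $m$.

By Lemma 4.4, at most $C\rho^{1/(2j)-1}$ steps have $\rho/2<\lambda_k\le\rho$. Summing over dyadic $\rho\ge cw^{2j}$ yields $k^*\le Cw^{1-2j}$. Q.E.D.

The matching lower bound does not depend on the exactness of the line-search.

**Theorem 5.2.** Let $x_0=\bar x$ be a regular stalling point with $a<\Phi(\bar x)\le b$. Let the stepsizes $\lambda_k\in[0,1]$ be chosen in any way that keeps $\theta_k\le\theta_0$.

(a) If $\bar x$ has order $j$, then $k^*\ge cm^{(4j-2)/(6j+1)}$.

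(b) If its peak stays fixed, then $k^*\ge cm^{2/3}$.

*Proof.* In case (a) take $w$ as in (5.1). In case (b) take for $w$ a small positive constant. Put $\rho=m^{-2/3}w^{-1/3}$. In both cases $\rho\to0$ as $m\to\infty$, and there is a constant $A\ge1$ with

$$
|u(\xi(t))|\le A\sqrt\rho\qquad(0\le t\le w).
$$

As long as $t_k<w$, the point $x_k$ lies in the ball $U$ of Lemma 4.2 and $\Phi(x_k)>a$. If this holds for every $k$, there is nothing to prove. Otherwise let $p$ be the first index with $t_p\ge w$, so that $p\le k^*$.

For $k\le p$, the inequality $\theta_k\le\theta_0=\eta_0$ and (4.2) give $T_k\le\eta_0-\eta_k\le Ct_k$. By Lemma 3.1(a),

$$
r_k\le Cm^{-2}+C(t_k/m)^{2/3}\le C\rho\max\{w,t_k\}.
$$

We show by induction that $|u(x_k)|\le2A\sqrt\rho$ for $k<p$. Suppose this holds for all indices below some $k\le p$. Summing Lemma 4.2(b) and using $r_0\ge0$, we obtain

$$
(5.3)\qquad \sum_{l<k}\lambda_l^2\le CA^2\rho\max\{w,t_k\}.
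$$

If $k<p$, then (4.1) and the usual error estimate for Euler's method give

$$
\|x_k-\xi(t_k)\|\le C\Big(\sum_{l<k}\lambda_l^2+\frac1m\Big)\le CA^2\rho.
$$

Since $\rho\to0$, it follows that $|u(x_k)|\le2A\sqrt\rho$ for large $m$. This completes the induction.

Thus (5.3) holds for $k=p$. By the Cauchy-Schwarz inequality,

$$
p\ge t_p^2\Big/\sum_{l<p}\lambda_l^2\ge cw/\rho,
$$

which is the stated bound in each case. Q.E.D.

Theorems 3.2, 5.1 and 5.2 establish the table in Section 1. The starting point in Theorem 5.2 is special. For order one, however, the exact line-search meets the delay from a whole open set.

**Theorem 5.3.** Let $\bar x$ be a regular stalling point of order one with $a<\Phi(\bar x)<b$. There is a nonempty open set $V$, independent of $m$, with the following property. From every $x_0\in V$, the method of Section 2 produces at least $cm^{2/7}$ consecutive iterates, before $k^*$, in a ball of radius $Cm^{-2/7}$.

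The same conclusion holds, with its own set $V$, for every smooth function sufficiently close to $F$ in the uniform $C^3$ norm.

*Proof.* Put $w=m^{-2/7}$. Changing the sign of $u$ if necessary, assume $u^{(1)}(\bar x)>0$. Choose the ball $U\subset\{a<\Phi<b\}$ of Lemma 4.2 so small that, by (4.1), $u(x(t))$ increases at a rate at least $c$ until the polygon leaves $U$. Let

$$
V=\{x:\|x-\bar x\|<\varepsilon,\ u(x)<0\}.
$$

This set is nonempty because $\nabla u(\bar x)\ne0$. If $\varepsilon$ is a small constant and $x_0\in V$, the polygon reaches $u=0$ at a time $t'\le C\varepsilon$ and stays in $U$ until time $t'+\varepsilon$. We consider only steps that start in this period.

Lemmas 4.1(d) and 4.2(c) show inductively that $r_k\ge0$. A step with $\lambda_k\le Cw^2$ has $|u(x_k)|\le Cw$, by Lemmas 4.1(b) and 4.2(a). Since $u$ increases at a positive rate, such steps take total time at most $Cw$. The proof of (5.2) therefore applies, and with Lemma 3.1(a) it gives
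$$T_{k+1}\le Cw,\qquad r_{k+1}\le Cw^3.$$

Let $t_l\le t'<t_{l+1}$. Lemma 4.2(c), applied at $x(t')$, gives $\lambda_l\le Cm^{-1/3}\le Cw$. Let $p$ be the first index with $t_p\ge t_l+w$. For $l\le k<p$ we have $\|x_k-x(t')\|\le Cw$, and hence $|u(x_k)|\le Cw$. Summing Lemma 4.2(b),

$$
\sum_{l\le k<p}\lambda_k^2\le Cw^3+Cw^2(t_p-t_l)\le Cw^2(t_p-t_l).
$$

The Cauchy-Schwarz inequality yields $p-l\ge c/w$.

Under a small $C^3$ perturbation, (2.2.a), (2.2.b), the uniqueness of the peak and the nondegeneracy of the subproblem persist. So does (4.5). The function $u$ changes little in the $C^1$ norm, so it still has a zero near $\bar x$, at which $u^{(1)}\ne0$. By (4.5), this zero is a regular stalling point of order one. Q.E.D.

It remains to see that these cases occur.

**Example 5.4.** Let $n=1$, $B=1$ and

$$
F(x,y)=\tfrac12x^2+\gamma\cos(2\pi y-\psi(x)),\qquad \psi'(x)=\tanh^j(x-1).
$$

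For small $\gamma>0$ we have $F_{xx}\ge1/2$. The only peak is $y(x)=\psi(x)/2\pi$, and it is nondegenerate. Also $\Phi(x)=\frac12x^2+\gamma$ and $u=2\pi\gamma\psi'D$, so $x=1$ is the only possible stalling point.

Since $F_x(1,y)=1$ for all $y$, we have $G(1,d,y)=F(1,y)+d$ and $D(1)=-1$. Thus $x=1$ is a regular stalling point of order $j$. For $a<\Phi(1)<b$, the worst-case count is $\Theta(m^{(4j-2)/(6j+1)})$.

**Example 5.5.** Let
$$F(x,y)=\tfrac12\|x-P(y)\|^2,\qquad P(y)=(2\cos2\pi y,\ \sin2\pi y).$$
Problem (1.1) asks for the smallest disc containing $m$ points of an ellipse. The Hessian of the Lagrangian is $I$, and Powell's update, which [4] recommends, leaves $B_0=I$ unchanged.

Here $G(x,d,y)+\frac12\|d\|^2=F(x+d,y)$, so $D(x)=-x$. The subproblem has the two nondegenerate maximizers $y=0$ and $y=1/2$, with distinct gradients and multipliers $1/2$. Assumption (2.2.b) holds when $b$ is close to $\min\Phi$.

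For small $\varepsilon>0$, the point $\bar x=(\varepsilon,0)$ is a regular stalling point whose peak $y=1/2$ stays fixed. From it, the method needs $\Theta(m^{2/3})$ iterations to reach any fixed level strictly between $\min\Phi$ and $\Phi(\bar x)$. Yet $x_0+d_0$ solves (1.1) exactly, and a line-search on $\varphi$ would finish in one iteration.

The exponent in Theorem 3.2 therefore cannot be lowered, even with exact Hessians. These delays differ from the Maratos effect [7], which concerns the acceptance of unit steps near a solution. They occur at a fixed distance from the solution and grow without bound as the grid is refined.
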